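# The Cost of Counting Kinks on the $\ell_1$ Trend Filtering Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurate an $\ell_1$ trend filter can be if it must report the correct number $J$ of kink points. A fixed continuous piecewise linear trend is observed at $n$ points in Gaussian noise, and the tuning parameter may depend on the data in any way. No deterministic tuning parameter gives both a consistent fit and the correct count. If two consecutive slope changes have the same sign, no data-dependent one does either. For alternating slope changes at generic locations, however, the solution path contains exceptional fits that do both. The best of them has root mean squared error of exact order $n^{-1/(J+1)}$ for $J\ge3$ and $n^{-1/3}$ for $J=1$. For $J=2$ the order is $n^{-1/3}$ up to a factor $(\log n)^{1/3}$. In addition, we show that the Schwarz criterion overestimates $J$ with probability tending to one, and we find the critical exponent that a consistent penalty must exceed.

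**Keywords:** Change point, Information criterion, Integrated random walk, Linear trend filtering, Solution path.

## 1 Introduction

A piecewise linear fit to a time series estimates the mean, and it also reports how many times the trend has changed. The $\ell_1$ trend filter of Kim, Koh, Boyd and Gorinevsky (2009) produces a whole path of such fits. It is natural to look along this path for one with the right number of pieces. We study whether such a fit exists and how far it is from the truth.

### 1.1 Model assumptions and some background

Consider observations
$$y_t=\mu_t+\varepsilon_t,\qquad 1\le t\le n,\tag{1}$$
where the $\varepsilon_t$ are independent $N(0,\sigma^2)$ variables and
$$\mu_t=\alpha_0+\alpha_1\frac tn+\sum_{j=1}^J b_j\frac{(t-t_j)_+}{n}.\tag{2}$$
Here $J\ge1$, $\sigma>0$, $\alpha_0,\alpha_1$ and $b_j\ne0$ are fixed. The integers $0=t_0<t_1<\dots<t_J<t_{J+1}=n$ satisfy $(t_{j+1}-t_j)/n\to h_j>0$. For $\lambda>0$, the $\ell_1$ trend filter is
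$$\widehat\mu(\lambda)=\arg\min_{g\in\mathbb R^n}\Big\{\frac12\sum_{t=1}^n(y_t-g_t)^2+\lambda\sum_{t=2}^{n-1}|g_{t+1}-2g_t+g_{t-1}|\Big\}.\tag{3}$$

Gao and Ahmed (2021) simulate this model at fixed signal-to-noise ratios. They choose $\lambda$ by the Schwarz criterion (SIC) and by the M-criterion (MC) of Ciuperca (2011). On average both criteria report too many kinks, and MC obtains a better count at the price of a larger error. Gao and Ahmed suggest that estimation and detection may be incompatible, and they leave the theory of data-driven tuning open. Their sign consistency theorem does not cover (1)–(2), because its conditions would require $\lambda$ to be both bounded and divergent.

Estimation alone is well understood. For a suitable $\lambda$, the root mean squared error is $O_P(n^{-1/2}\log n)$ or better (Guntuboyina, Lieu, Chatterjee and Sen, 2020; Ortelli and van de Geer, 2021). Lin, Sharpnack, Rinaldo and Tibshirani (2016) show that an accurate fit has a kink near each true one, which does not limit the number of fitted kinks.

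Two works are closest to our question. Rojas and Wahlberg (2014) interpret the dual variable as an integrated random walk. They argue heuristically that alternating kinks are found approximately, possibly as clusters, and that equal consecutive signs create false kinks. Duval and Peyré (2015) prove, for smooth deconvolution kernels and small noise, that the LASSO on a fine grid generically doubles every spike on the first piece of its path. Mehrizi and Chenouri (2020) instead modify the path algorithm for the purpose of detection.

These results leave several questions. Is there, anywhere on the exact path, an accurate fit with exactly $J$ kinks? How accurate is the best one? Can an information criterion find it? To our knowledge, these questions have not been studied. They require an analysis of the whole path, because the fits we seek occur with vanishing probability at every prescribed $\lambda$.

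### 1.2 Notations and preliminaries

A *kink* of $g\in\mathbb R^n$ is an index $m$ with $g_{m+1}-2g_m+g_{m-1}\neq0$. Its sign is the sign of this second difference. Given points $m_1<\dots<m_J$, put $m_0=0$ and $m_{J+1}=n$, and call $(m_j,m_{j+1}]$ *segment $j$*. If $g$ is affine there, the corresponding affine function is *line $j$* of $g$. We use the following notation.

- $\|\cdot\|$ is the Euclidean norm, and $|\cdot|$ is the maximum norm.
- $k(\lambda)$ is the number of kinks of $\widehat\mu(\lambda)$, and $e(\lambda)=n^{-1/2}\|\widehat\mu(\lambda)-\mu\|$.
- $e_n^*=\inf\{e(\lambda):\lambda>0,\ k(\lambda)\le J\}$ is the best error available without excess kinks.
- $s_j=\operatorname{sgn}(b_j)$, $s_0=s_{J+1}=0$, and
$$\gamma_j=\frac{6|s_{j+1}-s_j|}{h_j^2}\quad(0\le j\le J),\qquad v_j=\frac{\gamma_{j-1}-\gamma_j}{|b_j|}\quad(1\le j\le J).\tag{4}$$
- $\mathbf t,\mathbf m,\mathbf s,\mathbf v$ are the corresponding vectors with $J$ coordinates.
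- $\rho_n=n^{-1/\max(3,J+1)}$. We put $\bar\rho_n=\rho_n$ if $J\ne2$, and $\bar\rho_n=(\log n/n)^{1/3}$ if $J=2$.
- $\zeta=n^{-1/2}\log n$, $\eta=\min_j h_j/5$, and $W_j=\{t:|t-t_j|\le\eta n\}$.

Positive constants $c,C$ depend only on the fixed parameters, and $n$ is always taken sufficiently large. By rescaling, we assume $\sigma=1$.

### 1.3 Structure of the paper

Section 2 describes fits with $J$ kinks. Section 3 contains the main results, and Section 4 applies them to two examples. Section 5 is a discussion. The proofs are in Section 6.

## 2 Analytical properties of fits with $J$ kinks

### 2.1 Cumulative sum transformation

For $f\in\mathbb R^n$ and $0\le m\le n$, define
$$T_f(m)=\sum_{t>m}f_t,\qquad U_f(m)=\sum_{t>m}(t-m)f_t.$$
Then $U_f(m)-U_f(m+1)=T_f(m)$, and the second difference of $U_f$ is $f$. We write $S=T_\varepsilon$ and $I=U_\varepsilon$. The event
$$\mathcal G=\{\max_t|\varepsilon_t|\le\log n,\ \max_m|S(m)|\le n\zeta\}$$
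has probability tending to one, and on it $\max_m|I(m)|\le n^2\zeta$.

By the Karush–Kuhn–Tucker conditions, $g=\widehat\mu(\lambda)$ if and only if $r=y-g$ satisfies
$$T_r(0)=U_r(0)=0,\qquad |U_r(m)|\le\lambda\ \text{ for all }m,\qquad U_r(m)=\lambda s\ \text{ at each kink of sign }s.\tag{5}$$

Let $L$ be the least squares line of $f$ on $(a,b]$, and put $N=b-a$. On this interval, $\sum f_t=T_f(a)-T_f(b)$ and $\sum(t-a)f_t=U_f(a)-U_f(b)-NT_f(b)$. The normal equations give
$$\begin{aligned}
L(a)&=-\frac{6\{U_f(a)-U_f(b)\}}{N(N-1)}+\frac{4N+2}{N(N-1)}T_f(a)+\frac2NT_f(b),\\
L(b)&=\frac{6\{U_f(a)-U_f(b)\}}{N(N+1)}-\frac2NT_f(a)-\frac{4N-2}{N(N+1)}T_f(b).
\end{aligned}\tag{6}$$

### 2.2 Prescribed kink points

An accurate fit without excess kinks must use one kink for each true kink.

**Lemma 1.** *There is $\delta_0>0$ with the following property. If $g$ has at most $J$ kinks and $\delta=n^{-1/2}\|g-\mu\|\le\delta_0$, then $g$ has exactly $J$ kinks $\mathbf m$, with signs $\mathbf s$. Moreover, $|\mathbf m-\mathbf t|\le Cn\delta$ and $|g-\mu|\le C\delta$.*

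Write $\lambda=n\theta$. Let $g=g^{\mathbf m,\theta}$ be the unique element of the span of $1,t,(t-m_1)_+,\dots,(t-m_J)_+$ whose residual $r=y-g$ satisfies
$$T_r(0)=U_r(0)=0,\qquad U_r(m_j)=\lambda s_j\quad(1\le j\le J).\tag{7}$$
Put $p_j(\mathbf m,\theta)=T_r(m_j)$. When discussing kink $j$, we write
$$\xi_t=-s_j\varepsilon_t,\qquad \kappa_t=s_j(g_t-\mu_t),\qquad p_j^+=s_jp_j,\qquad p_j^-=\xi_{m_j}+\kappa_{m_j}-p_j^+.$$
Summing second differences gives, for $i\ge0$,
$$\lambda-s_jU_r\big(m_j\pm(i+1)\big)=(i+1)p_j^\pm+\sum_{l=1}^i(i+1-l)(\xi_{m_j\pm l}+\kappa_{m_j\pm l}).\tag{8}$$
For $g$ to lie on the path with kink signs $\mathbf s$, these $2J$ integrated walks must remain nonnegative. The next lemma describes their initial slopes and drifts.

**Lemma 2.** *Let $\tau\to0$ with $\tau\ge\zeta$, and fix $C_0$. The following hold uniformly on*
$$\mathcal R=\{(\mathbf m,\theta):\mathbf m\in\mathbb Z^J,\ |\mathbf m-\mathbf t|\le C_0n\tau,\ 0\le\theta\le C_0n\tau\}.$$

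*(a) We have $\mathbf p(\mathbf m,\theta)=Q(\mathbf m,\theta)+\Lambda(\mathbf m)\varepsilon$, where $Q$ and $\Lambda$ are deterministic and $Q(\mathbf t,0)=0$. For a fixed invertible matrix $H$,*
$$Q(\mathbf m',\theta')-Q(\mathbf m,\theta)=H\{\mathbf m'-\mathbf m-(\theta'-\theta)\mathbf v\}+o(|\mathbf m'-\mathbf m|+|\theta'-\theta|).\tag{9}$$

*(b) The entries of $\Lambda$ are bounded, and the eigenvalues of $\Lambda\Lambda^\top$ are at least $cn$. With $S$ and $I$ applied coordinatewise,*
$$\Lambda(\mathbf m)\varepsilon=S(\mathbf m)+A(\mathbf m)I(\mathbf m)/n+B(\mathbf m)\big(S(0),I(0)/n\big)^\top,\tag{10}$$
*where the matrices $A,B$ are bounded and $O(1/n)$-Lipschitz in $\mathbf m$.*

*(c) Suppose $\mathcal G$ holds and $|\mathbf p|\le n\zeta$. At $t=m_j+x(m_{j+1}-m_j)\in[0,n]$, line $j$ of $g^{\mathbf m,\theta}$ minus line $j$ of $\mu$ equals*
$$\frac\theta n\Big\{\frac{6(s_j-s_{j+1})}{h_j^2}(1-2x)+o(1)\Big\}+O\Big(\zeta+\frac{|\mathbf m-\mathbf t|^2}{n^2}\Big).\tag{11}$$

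## 3 Asymptotic properties

Model (1)–(2) is assumed throughout. The positive results need two further conditions.

*(A1). The signs alternate: $s_{j+1}=-s_j$ for $1\le j<J$.*

*(A2). $v_j\ne0$ for $1\le j\le J$.*

Given (A1), condition (A2) excludes a null set of locations. For $J=1$ it says $h_0\ne h_1$. For $J\ge2$ it says that consecutive terms of $\sqrt2h_0,h_1,\dots,h_{J-1},\sqrt2h_J$ are different.

**Definition 1.** A possibly data-dependent $\widehat\lambda$ is *count consistent* if $\Pr(k(\widehat\lambda)=J)\to1$. It is *estimation consistent* if $e(\widehat\lambda)\to0$ in probability.

### 3.1 Estimation with the correct count

The first theorem limits every tuning rule, including rules that know $\mu$.

**Theorem 1.** *Let $\tau_n\to0$.*

*(a) If $\tau_n/\rho_n\to0$, then $\Pr(e_n^*<\tau_n)\to0$.*

*(b) If (A1) fails, then $\Pr(e_n^*<\tau_n)\to0$. Hence no tuning rule is both count consistent and estimation consistent.*

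*(c) If a deterministic sequence $\lambda_n$ is estimation consistent, then $\Pr(k(\lambda_n)>J)\to1$.*

Despite part (c), the path does contain accurate fits with the correct count.

**Theorem 2.** *Suppose (A1) and (A2) hold. If $\tau_n/\bar\rho_n\to\infty$, then*
$$\Pr\big(\text{there is }\lambda>0\text{ with }k(\lambda)=J\text{ and }e(\lambda)\le\tau_n\big)\to1.$$

Under (A1) and (A2), the two theorems give the following orders in probability.

| True number of kinks | Order of $e_n^*$ |
|---|---|
| $J=1$ | $n^{-1/3}$ |
| $J=2$ | between $n^{-1/3}$ and $(\log n/n)^{1/3}$ |
| $J\ge3$ | $n^{-1/(J+1)}$ |

The unrestricted filter has a nearly parametric rate for every fixed $J$. Requiring the correct count therefore costs a power of $n$, and the power grows with the number of kinks. The fitted locations are affected in the same way.

**Corollary 1.** *Let $\widehat\lambda$ be count consistent and estimation consistent, with fitted kinks $\widehat t_j$. With probability tending to one, $c\widehat\lambda/n^2\le e(\widehat\lambda)\le C\widehat\lambda/n^2$. Moreover,*
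$$\widehat t_j-t_j=\{v_j+o_P(1)\}\,\widehat\lambda/n.$$

Under (A2), every kink is thus displaced in a predictable direction, by a distance of order at least $n\rho_n$.

### 3.2 Tuning parameter selection

Let $\pi_n$ be a nonnegative nondecreasing penalty. Let $\widehat\lambda$ minimize
$$\log\big(\|y-\widehat\mu(\lambda)\|^2/n\big)+\pi_n(k(\lambda))/n\tag{12}$$
over $\{\lambda>0:k(\lambda)\le\sqrt n\}$. The restriction removes nearly interpolating fits, for which the logarithm tends to $-\infty$. SIC uses $\pi_n(k)=(k+2)\log n$, and MC uses $\pi_n(k)=k(k+1)\log n$.

**Theorem 3.** *(a) Suppose (A1) and (A2) hold, and let $\pi_n(k)=\omega_nk$, where $\omega_n/(n\bar\rho_n^2)\to\infty$ and $\omega_n/n\to0$. Then $\widehat\lambda$ is count consistent and recovers all signs with probability tending to one. Moreover,*
$$e(\widehat\lambda)=O_P(\bar\rho_n),\qquad \max_j|\widehat t_j-t_j|=O_P(n\bar\rho_n).$$

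*(b) For any signs and locations, if $\pi_n(\lceil\log^3n\rceil)=o(n\rho_n^2)$, then $\Pr(k(\widehat\lambda)>J)\to1$. This includes SIC and MC.*

For a penalty $n^\alpha$ per kink, the critical exponent is therefore
$$\alpha=\max\Big\{\frac13,\ \frac{J-1}{J+1}\Big\}.$$
No fixed $\alpha<1$ works for every $J$. The choice $\omega_n=n/\log n$ does, under (A1) and (A2), and it attains the rate $\bar\rho_n$ without knowledge of $J$.

### 3.3 Additional comments

*Comment 1: An informal explanation of the exponents.* When $\lambda\asymp n^2\tau$, the error and the drifts in (8) have order $\tau$. A true kink is represented by a single fitted kink with probability of order $\tau$, so all $J$ are single with probability of order $\tau^J$. As $\lambda$ doubles, the kinks move through about $n\tau$ positions. This suggests the threshold $n\tau^{J+1}\asymp1$. The trials remain dependent over $\tau^{-2}$ positions, which imposes the further requirement $n\tau^3\gtrsim1$.

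*Comment 2: Condition (A2) cannot simply be dropped.* If $J=1$ and $t_1=\lfloor n/2\rfloor$, the fitted kink hardly moves along the path. We prove in Section 6 that $\Pr(e_n^*<\tau_n)\to0$ whenever $\tau_n=o(n^{-1/4}(\log n)^{-1/2})$. A central kink is therefore harder in this sense than one at any other fixed relative location.

## 4 Examples

We apply the theorems to the two simulation designs of Gao and Ahmed (2021), keeping the signal-to-noise ratio fixed.

**Example 1.** The slopes are $(-30,0,30)$, with kinks near $0.3n$ and $0.7n$. Both slope changes are positive. By Theorem 1(b), no choice of $\lambda$ yields a consistent fit with two kinks.

**Example 2.** The slopes are $(-6,40,-5,35,-3)$ on five equal segments. The four signs alternate. By Theorem 1(a), every four-kink fit on the path has error of order at least $n^{-1/5}$. Equal spacing gives $v_2=v_3=0$, so Theorem 2 does not apply to this exact design. After almost any fixed perturbation of the locations it does, and the order is exactly $n^{-1/5}$.

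In both examples, SIC and MC applied to the exact path overestimate $J$ with probability tending to one.

## 5 Discussion

For generic locations, the $\ell_1$ trend filter can estimate the mean and count the kinks simultaneously if and only if the slope changes alternate. It does so only at exceptional, data-dependent values of $\lambda$, and with a polynomial loss of accuracy. The loss comes from using the fits (3) themselves. Procedures that locate the kinks and then refit by least squares can count consistently with polylogarithmic penalties (Baranowski, Chen and Fryzlewicz, 2019).

Two questions remain open. For $J=2$, our bounds differ by $(\log n)^{1/3}$. We expect the upper bound to be sharp but have not proved it. We have also not determined the rate when (A1) holds and (A2) fails.

## 6 Technical proofs

**Proof of Lemma 1.** On $W_j$, the Euclidean distance from $\mu$ to the affine sequences is at least $c\sqrt n$. For small $\delta_0$, each $W_j$ must therefore contain a kink of $g$. Hence each contains exactly one, and there are no others.

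The windows leave $J+1$ intervals of length at least $cn$ on which both $g$ and $\mu$ are affine. Their corresponding lines consequently differ by at most $C\delta$ on $[0,n]$. The slope changes of $g$ are thus $(b_j+O(\delta))/n$, which gives the signs. Adjacent lines of $g$ meet at $m_j$, so $|b_j(m_j-t_j)/n|\le C\delta$. On $W_j$, each of $s_jg$ and $s_j\mu$ is the maximum of its two lines. This gives $|g-\mu|\le C\delta$. $\Box$

**Proof of Lemma 2.** Let $L_jf$ be the least squares line of $f$ on $(m_j,m_{j+1}]$, and put
$$\Gamma_j(f)=n(L_jf-L_{j-1}f)(m_j).$$
By (6),
$$\Gamma(f)=MT_f(\mathbf m)+DU_f(\mathbf m)/n+B_0\big(T_f(0),U_f(0)/n\big)^\top,$$
where $M,D,B_0$ are bounded and $O(1/n)$-Lipschitz in $\mathbf m$. The matrix $M$ converges to the tridiagonal matrix $M_\infty$ with rows
$$(2/h_{j-1},\ \ 4/h_{j-1}+4/h_j,\ \ 2/h_j).$$
This limit is strictly diagonally dominant, hence invertible. Formula (6) also gives $(D\mathbf s)_j\to s_j(\gamma_{j-1}-\gamma_j)=b_jv_j$. Since $\Gamma(g^{\mathbf m,\theta})=0$, we have
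$$M\mathbf p+\theta D\mathbf s=\Gamma(\mu)+\Gamma(\varepsilon).\tag{13}$$
Set $Q=M^{-1}\{\Gamma(\mu)-\theta D\mathbf s\}$ and $\Lambda=M^{-1}\Gamma$.

On segment $j$, the difference between $\mu$ and its own line $j$ is
$$f_t=\{b_j(t_j-t)_++b_{j+1}(t-t_{j+1})_+\}/n,\qquad b_0=b_{J+1}=0.$$
The segment sums of $f_t$ and $tf_t/n$ are $O(|\mathbf m-\mathbf t|^2/n)$. They change by $O(\tau)$ when a coordinate of $\mathbf m$ moves by one. Hence $\Gamma_j(\mu)-b_j(m_j-t_j)$ vanishes at $\mathbf t$ and is $O(\tau)$-Lipschitz. The term $\theta M^{-1}D\mathbf s$ is also $O(\tau)$-Lipschitz in $\mathbf m$. This proves (a), with $H=M_\infty^{-1}\operatorname{diag}(b_j)$.

Identity (10) and the bound on the entries of $\Lambda$ follow from the formula for $\Gamma$. The lines $L_j\varepsilon$ are independent, and the covariance matrix of the two endpoint values of each has eigenvalues at least $c/n$. Different coordinates of $\Gamma$ use disjoint pairs of these values. This proves (b).

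Finally, line $j$ of $g^{\mathbf m,\theta}$ is $L_j\mu+L_j\varepsilon-L_jr$. The first term differs from line $j$ of $\mu$ by $O(|\mathbf m-\mathbf t|^2/n^2)$. The second is $O(\zeta)$ on $\mathcal G$. Substituting (7) into (6) for the third gives (11). $\Box$

### Two lemmas on integrated random walks

For independent standard normal variables $\xi_1,\xi_2,\dots$, let $\mathcal P(x,\kappa,d)$ be the event
$$(i+1)x+\sum_{l=1}^i(i+1-l)(\xi_l+\kappa)\ge0\qquad\text{for all }0\le i\le d.$$
This event is increasing in $x$, $\kappa$ and each $\xi_l$. We use the exponential martingale bound
$$\Pr(\xi_1+\dots+\xi_i>a+bi\text{ for some }i)\le e^{-2ab},\qquad a,b>0.\tag{14}$$

Without drift, the order $d^{-1/4}$ of the persistence probability is due to Sinai (1992) for simple walks and to Dembo, Ding and Gao (2013) for general steps of finite variance. The next proof adapts the two-sided argument of the latter paper.

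**Lemma 3.** *(a) For $0<\kappa\le1$, $\Pr\mathcal P(0,\kappa,\infty)\ge c\sqrt\kappa$.*

*(b) For $x,\kappa\ge0$, $d\ge1$ and $|a_l|\le d^{-1/2}$,*
$$E\Big[1_{\mathcal P(x,\kappa,d)}\exp\Big(\sum_{l\le d}a_l\xi_l\Big)\Big]\le Ce^{Cx}(\kappa+d^{-1/2})^{1/2}.$$

**Proof.** Let $0<\kappa\le1$ and $F(x)=\Pr\mathcal P(x,\kappa,\infty)$. Requiring the first $\lceil x\rceil$ steps to exceed one shows that
$$F(0)\ge\Pr(\xi_1\ge1)^{\lceil x\rceil}F(x).$$
Hence $F(x)\le Ce^{Cx}F(0)$.

Extend $\xi$ to $\mathbb Z$, and let $X$ have second differences $\xi_m+\kappa$. Almost surely $X(m)\sim\kappa m^2/2$ as $|m|\to\infty$. The same holds for its greatest convex minorant, whose slopes are therefore asymptotic to $\kappa m$. The second differences $Z_m$ of the minorant are nonnegative, stationary and ergodic. Thus $EZ_0=\kappa$.

Let $G^\pm$ be the least $x\ge0$ for which $(\xi_{\pm l})_{l\ge1}$ satisfies $\mathcal P(x,\kappa,\infty)$. The line through $(0,X(0))$ with slope $q$ lies below $X$ exactly when
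$$X(0)-X(-1)+G^-\le q\le X(1)-X(0)-G^+.$$
It follows that $Z_0=(\xi_0+\kappa-G^+-G^-)_+$. By independence,
$$F(0)^2E(\xi_0)_+\le\kappa\le E\big[(\xi_0+1)_+F((\xi_0+1)_+)^2\big]\le CF(0)^2.$$
This proves (a), and also $F(x)\le Ce^{Cx}\sqrt\kappa$.

For (b), put $\kappa'=\kappa+d^{-1/2}$. A Gaussian change of mean bounds the expectation by $e^{1/2}\Pr\mathcal P(x,\kappa',d)$. We may assume $\kappa'\le1$. By (14), the increasing event
$$\{\xi_1+\dots+\xi_i\ge-(\sqrt d+i/\sqrt d)/4\text{ for all }i\}$$
has probability at least $1-e^{-1/8}$. It implies every inequality of $\mathcal P(x,\kappa',\infty)$ with $i\ge d$. Increasing events are positively correlated by Harris's inequality, so
$$\Pr\mathcal P(x,\kappa',d)\le C\Pr\mathcal P(x,\kappa',\infty)\le Ce^{Cx}\sqrt{\kappa'}.\qquad\Box$$

**Lemma 4.** *Let $w\to\infty$, $w\le\eta n$, $u=o(w)$, $\delta_n\to0$ and $K_n=O_P(1)$. For either sign, the probability that some $a$ with $|a-t_j|\le u$ satisfies*
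$$\pm\sum_{l=1}^i(i+1-l)\varepsilon_{a+l}\le w^{3/2}\{\delta_n+K_n(i/w)^2\}\qquad\text{for all }1\le i\le w$$
*tends to zero.*

**Proof.** Apply Donsker's theorem on both sides of $t_j$. Divided by $w^{3/2}$, the sums differ by $o_P(1)$, uniformly in $a$ and $i$, from those with $a=t_j$. These converge weakly to integrated Brownian motion $Y$.

For fixed $K$, scaling gives $\Pr(Y(x)>Kx^2)\to1/2$ as $x\downarrow0$. By Blumenthal's zero-one law, $Y(x)>Kx^2$ for arbitrarily small $x$, almost surely. The probability in the lemma is therefore at most $\Pr(K_n>K)+o(1)$. Let $K\to\infty$. $\Box$

### Proof of Theorem 1

Write $\tau=\tau_n$. Enlarging it if necessary, assume $\tau\ge\zeta$. Put $w=\lceil\tau^{-2}\rceil=o(n)$.

*Step 1: Necessary conditions.* Suppose $\mathcal G$ holds, $k(\lambda)\le J$ and $e(\lambda)<\tau$. By Lemma 1 and (5), $\widehat\mu(\lambda)=g^{\mathbf m,\theta}$, with $|\mathbf m-\mathbf t|\le Cn\tau$ and $|\kappa_t|\le C\tau$. Also,
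$$\lambda=|U_r(m_1)|\le n^2\{\zeta+e(\lambda)\},\tag{15}$$
so $\theta\le2n\tau$. Thus $(\mathbf m,\theta)\in\mathcal R$ for a suitable $C_0$.

The expressions in (8) are nonnegative. Taking $i=0$ gives $p_j^\pm\ge0$, and hence
$$|p_j|\le|\varepsilon_{m_j}|+1.\tag{16}$$
For a large constant $C_1$, put $x_j=|\varepsilon_{m_j}|+C_1$. Let $\mathcal A(\mathbf m,\theta)$ be the event that, for every $j$,

- $|p_j(\mathbf m,\theta)|\le x_j$;
- both sequences $(\xi_{m_j\pm l})_{l\ge1}$ satisfy $\mathcal P(x_j,C_1\tau,w)$.

We have shown that $\mathcal A(\mathbf m,\theta)$ occurs. By (9) and (16), so does $\mathcal A(\mathbf m,\lfloor\theta\rfloor)$.

*Step 2: First moment.* Fix $(\mathbf m,\theta)\in\mathcal R$. Let $\varepsilon'$ retain the coordinates of $\varepsilon$ in the $2J$ half-windows $0<\pm(t-m_j)\le w$, and be zero elsewhere. Condition on $\varepsilon'$ and the $\varepsilon_{m_j}$.

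Only $o(n)$ coordinates have been fixed. By Lemma 2(b), $\mathbf p$ is conditionally Gaussian, with covariance eigenvalues between $cn$ and $Cn$. Its mean is $Q+\Lambda\varepsilon'+O(x)$, where $x=\max_jx_j$. The conditional probability that all $|p_j|\le x_j$ is therefore at most
$$Ce^{Cx}n^{-J/2}e^{-|Q|/\sqrt n}\,e^{|\Lambda\varepsilon'|/\sqrt n}.$$
Bound the last factor by the sum of the $2J$ terms $\exp\{\pm(\Lambda\varepsilon')_i/\sqrt n\}$. Each term factorizes over the half-windows, with coefficients $O(n^{-1/2})=o(w^{-1/2})$. Lemma 3(b) gives a factor $Ce^{Cx}\sqrt\tau$ for each half-window. Integrating over the $\varepsilon_{m_j}$ yields
$$\Pr\mathcal A(\mathbf m,\theta)\le C\tau^Jn^{-J/2}e^{-|Q(\mathbf m,\theta)|/\sqrt n}.$$
For fixed $\theta$, the points $Q(\mathbf m,\theta)$ are at least $c$ apart by (9). Consequently,
$$\sum_{\mathbf m}\Pr\mathcal A(\mathbf m,\theta)\le C\tau^J.\tag{17}$$

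*Step 3: Parts (a) and (c).* Summing (17) over integers $0\le\theta\le2n\tau$ gives
$$\Pr(e_n^*<\tau)\le Cn\tau^{J+1}+o(1).$$
This proves (a) for $J\ge2$.

For $J=1$, the hypothesis is $n\tau^3\to0$. Then $n\tau=o(w)$ and $\log n=o(\sqrt w)$. On $\mathcal G$, the condition $\mathcal P(x_1,C_1\tau,w)$ to the right of $m_1$ implies the event in Lemma 4, with $u=Cn\tau$, $\delta_n=C\log n/\sqrt w$ and $K_n=C$. This completes (a).

For (c), choose $\tau\to0$ slowly enough that $\Pr(e(\lambda_n)<\tau)\to1$. Step 1 and (17), at the single value $\theta=\lambda_n/n$, give $\Pr(k(\lambda_n)\le J)\le C\tau^J+o(1)$.

*Step 4: Part (b).* By symmetry, suppose $s_j=s_{j+1}=1$. Take a fit as in Step 1, and put $(a,b]=(m_j,m_{j+1}]$. Let $\Pi$ remove the least squares line on this segment. Since $U_r(a)=U_r(b)$, formulas (6) and (16) give
$$r=\Pi\varepsilon+\Pi\mu+O(\log n/n)$$
on the segment. For $\phi_i(t)=(a+i+1-t)_+$, nonnegativity of (8) implies
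$$\langle\phi_i,\Pi\varepsilon\rangle+\langle\Pi\phi_i,\mu\rangle\le Cn\log n,\qquad 1\le i\le\eta n.$$

The second inner product is nonnegative. Indeed, $\Pi\phi_i$ is convex and orthogonal to affine sequences, so its sign pattern is $+,-,+$. Interpolate linearly, and subtract from the convex function $\mu$ its chord through the two zeros of $\Pi\phi_i$. The inner product is unchanged, and all its terms become nonnegative.

By (6), the least squares line of $\varepsilon$ is bounded by $C\max|S|/n=O_P(n^{-1/2})$, uniformly in $\mathbf m$. Hence
$$\langle\phi_i,\varepsilon\rangle\le Cn\log n+O_P(n^{-1/2})\,i^2.$$
Lemma 4, with $w=\lfloor\eta n\rfloor$ and $u=Cn\tau$, shows that this event has vanishing probability. $\Box$

### Proof of Theorem 2

We construct many candidate pairs $(\mathbf m,\theta)$ and show that at least one satisfies (5).

*Step 1: Scales.* Choose $\tau=o(\tau_n)$ with $\tau/\bar\rho_n\to\infty$ and $\tau\le\bar\rho_n\log n$. It suffices to find a $J$-kink solution with error $O(\tau)$. Take $C_0=2|\mathbf v|+3$, and put
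$$\nu=n\tau^3\to\infty,\qquad \ell=\Big\lceil\frac{\sqrt{n/\tau}}{\log\nu}\Big\rceil,\qquad \kappa=\frac\tau3\min_j\gamma_j.$$
By (A1), $\kappa\asymp\tau$. The definitions give
$$n\zeta=o(\ell),\qquad \tau\ell^2=o(n),\qquad \tau^2\ell\asymp\frac{\sqrt\nu}{\log\nu},\qquad \frac{n\tau}\ell\asymp\sqrt\nu\log\nu.\tag{18}$$

Let $\mathcal G'$ be the event that
$$|S(a')-S(a)|\le\frac\kappa2\max(|a'-a|,\ell)$$
for every $a'$ and every $a$ within $C_0n\tau+1$ of a true kink. It suffices to have the bound $\kappa(|a'-a|+\ell)/12$ for $a$ on a grid of spacing $\ell$. By (14) and (18),
$$1-\Pr(\mathcal G')\le C(n\tau/\ell)e^{-c\tau^2\ell}\to0.$$

*Step 2: A sufficient condition.* Work on $\mathcal G\cap\mathcal G'$. Suppose $(\mathbf m,\theta)\in\mathcal R$, $n\tau\le\theta\le2n\tau$, and for every $j$,
$$0\le s_jp_j\le3,\qquad \xi_{m_j}\ge3,\qquad\text{both }(\xi_{m_j\pm l})_{l\ge1}\text{ satisfy }\mathcal P(0,\kappa,\ell).\tag{19}$$
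We claim that $g=g^{\mathbf m,\theta}$ is the required solution.

By (11), the lines of $g$ differ from those of $\mu$ by $O(\tau)$. Thus $g$ has $J$ kinks with signs $\mathbf s$, and $|g-\mu|\le C\tau$. On $W_j$, the differences for lines $j-1$ and $j$, multiplied by $s_j$, are both at least $\kappa$. Taking maxima of the two lines shows that $\kappa_t\ge\kappa$ on $W_j$.

On segment $j$, $\mu$ agrees with its line $j$ except at $O(n\tau)$ points. Summing $r=\varepsilon+\mu-g$ twice from $m_j$, and using (11), gives
$$U_r\big(m_j+x(m_{j+1}-m_j)\big)=\lambda\{s_j+(s_{j+1}-s_j)(3x^2-2x^3)+o(1)\}$$
uniformly on the segment. By (A1), $|U_r|<\lambda$ outside the windows, and $s_jU_r>0$ on $W_j$.

It remains to check that (8) is nonnegative on $W_j$. Condition (19) gives $p_j^\pm\ge0$ and covers $i\le\ell$. For $i>\ell$, the noise term is a sum of $i$ partial sums, each at least $-\kappa i/2$ on $\mathcal G'$. The drift term is at least $\kappa i(i+1)/2$. Hence (5) holds, proving the claim.

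*Step 3: Blocks.* We first record a consequence of (9). For any function $\Phi$ satisfying it, replace $\mathbf m$ by $\mathbf m-H^{-1}\Phi(\mathbf m,\theta)$, rounded to the lattice. The new value of $|\Phi|$ is at most $C+o(|\Phi(\mathbf m,\theta)|)$. Iteration therefore finds a lattice point with $|\Phi|\le C$ within distance $C(1+|\Phi(\mathbf m,\theta)|)$ of the starting point.

Apply this to $Q$, starting at a lattice point nearest to $\mathbf t+\theta\mathbf v$. For $n\tau\le\theta\le2n\tau$, we obtain deterministic points $\mathbf x(\theta)=\mathbf t+\theta\mathbf v+o(n\tau)$ with $|Q(\mathbf x(\theta),\theta)|\le C$. By (9),
$$\mathbf x(\theta')-\mathbf x(\theta)=(\theta'-\theta)\mathbf v+o(|\theta'-\theta|)+O(1).\tag{20}$$

Using (A2), fix an integer $K$ with $K\min_j|v_j|\ge4$. Put $\theta_i=\lceil n\tau\rceil+3K\ell i$, and let $i_*\asymp n\tau/\ell$ be the last index with $\theta_{i_*}\le2n\tau$. For $0\le i<i_*$, *block $i$* consists of the noise variables appearing in the $J$ increments $S(x_j(\theta_{i+1}))-S(x_j(\theta_i))$. By (20), the blocks are disjoint, and each consists of $J$ intervals of length of order $\ell$.

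Let $X$ collect the variables in all the blocks. Let $Y$ collect $S(a)/\sqrt n$ and $I(a)/n^{3/2}$ for $a\in\{0,x_1(\theta_0),\dots,x_J(\theta_0)\}$. Together, $X$ and $Y$ determine $S$ and $I$ throughout the blocks, by successive summation.

Write $Y=Y'+Y''$, where $Y''$ is the contribution of $X$. Then $Y'$ is independent of $X$, and $E\|Y''\|^2=O(\tau)$. The covariance of $Y'$ converges to the Gram matrix of a basis of the possibly discontinuous piecewise affine functions on the limiting segments. This matrix is nonsingular. Conditioning on $X$ and comparing Gaussian translates shows that the laws of $(X,Y)$ and $(X,Y')$ differ by $O(\sqrt\tau)$ in total variation.

Steps 4 and 5 concern only functions of $(X,Y)$. We may therefore carry them out under the second law, for which $X$ and $Y$ are independent.

*Step 4: Candidates.* Condition on $Y$ and the blocks before block $i$. Put $\mathbf a=\mathbf x(\theta_i)$. The values of $S$ and $I$ at $0,a_1,\dots,a_J$ are now known. Call the block *regular* if these values are bounded by $n\zeta$ and $n^2\zeta$, respectively. With probability tending to one, all blocks are regular.

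For a regular block, put $\widetilde I_j(\mathbf m)=I(a_j)-(m_j-a_j)S(a_j)$ and
$$\Phi(\mathbf m,\theta)=Q(\mathbf m,\theta)+S(\mathbf a)+A(\mathbf m)\widetilde I(\mathbf m)/n+B(\mathbf m)\big(S(0),I(0)/n\big)^\top.$$
This function is determined by the conditioning. The difference $\Phi-Q$ is $O(n\zeta)$ and $O(\zeta)$-Lipschitz, so $\Phi$ satisfies (9). Step 3 supplies lattice points $\widetilde{\mathbf x}(\theta)=\mathbf x(\theta)+o(\ell)$ at which $|\Phi|\le C$.

The *candidates* are the integer pairs with
$$\theta_i+K\ell\le\theta\le\theta_i+2K\ell,\qquad |\mathbf m-\widetilde{\mathbf x}(\theta)|\le\sqrt\ell.$$
Their number has order $\ell^{1+J/2}$. For each candidate, $|\Phi|\le C\sqrt\ell$, and every $m_j$ is at least $3\ell$ from the ends of its block interval. A candidate *succeeds* if, for every $j$:

1. $1\le s_j\{\Phi_j(\mathbf m,\theta)+S(m_j)-S(a_j)\}\le2$;
2. $3\le\xi_{m_j}\le4$;
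3. both sequences $(\xi_{m_j\pm l})_{l\ge1}$ satisfy $\mathcal P(0,\kappa,\ell)$.

Given the conditioning, these conditions involve only block $i$ and are independent across $j$.

*Step 5: Two moments.* Let $N$ count the successful candidates in a regular block. All probabilities in this step are conditional as in Step 4.

For one $j$, conditions 2 and 3 have probability at least $c\tau$ by Lemma 3(a). Since $\ell^{-1/2}=o(\tau)$, Lemma 3(b) and Markov's inequality show that this remains true if we also bound both half-window sums in absolute value by $C\sqrt\ell$, for large $C$. The remaining variables between $a_j$ and $m_j$ have a Gaussian sum with variance of order $\ell$. They give condition 1 with probability at least $c\ell^{-1/2}$. Therefore
$$EN\ge c\,\ell^{1+J/2}(\tau\ell^{-1/2})^J=c\,\ell\tau^J.\tag{21}$$

Now take two candidates, and put
$$\mathbf z=\Phi(\mathbf m',\theta')-\Phi(\mathbf m,\theta),\qquad d_j=\max(1,|m_j'-m_j|).$$
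We claim that both satisfy the conditions in coordinate $j$ with probability at most
$$C\tau\ell^{-1/2}\varphi(d_j,z_j),\qquad \varphi(d,z)=(\tau+d^{-1/2})\,d^{-1/2}e^{-|z|/\sqrt d}.\tag{22}$$
Discard condition 2, and consider three disjoint groups of variables.

- The $\ell$ block variables nearest $a_j$ enter neither condition 3 nor $S(m_j')-S(m_j)$. Integrating them in condition 1 for the first candidate gives $C\ell^{-1/2}$.
- The two outward half-windows give $C\tau$ by Lemma 3(b).
- The variables between the two points must satisfy $|S(m_j')-S(m_j)+z_j|\le1$, as well as the two inward persistence conditions.

For the last group, the bound $C\varphi(d_j,z_j)$ is immediate if $d_j\le2$. Otherwise, retain only $h=\min(\lfloor d_j/3\rfloor,\ell)\asymp d_j$ steps of each inward condition. Let $V_1,V_2$ be the sums over those steps. At least $d_j/3$ variables remain free. Conditionally on the retained steps, the increment constraint has probability at most
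$$Cd_j^{-1/2}\exp\{(-|z_j|+|V_1|+|V_2|)/\sqrt{d_j}\}.$$
Two applications of Lemma 3(b) prove (22).

Fix the first candidate, and sum $\prod_j\varphi(d_j,z_j)$ over the second. The diagonal term is bounded. For the other terms, put
$$d=|\theta'-\theta|,\qquad \Delta=\max(d,|\mathbf m'-\mathbf m|),$$
and choose a sufficiently small constant $c_1$.

If $|\mathbf z|\le c_1\Delta$, then (9) and (A2) imply $d_j\asymp d\asymp\Delta$ for every $j$. For fixed $\theta'$, the vectors $\mathbf z$ are at least $c$ apart. These terms therefore sum over $\mathbf m'$ to at most $C(\tau+d^{-1/2})^J$.

If $|\mathbf z|>c_1\Delta$, the product is at most $Ce^{-c_1\sqrt\Delta}$. There are $O(\Delta^J)$ candidates for each $\Delta$, so these terms have a bounded sum.

With $G=\sum_{d=1}^{K\ell}d^{-J/2}$, we obtain
$$EN^2\le C\ell\tau^J(G+\ell\tau^J).$$
Together with (21) and the Cauchy–Schwarz inequality, this gives
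$$\Pr(N>0)\ge q_n:=c\min(1,\ell\tau^J/G).$$

*Step 6: Conclusion.* By successive conditioning, the probability that all blocks are regular and none contains a success is at most $(1-q_n)^{i_*}$. We have $i_*\to\infty$, and $i_*q_n\to\infty$ in each case:

- If $J=1$, then $G=O(\sqrt\ell)=o(\ell\tau)$, so $q_n\ge c$.
- If $J=2$, then $G=O(\log n)$ and $n\tau^3/\log n\to\infty$.
- If $J\ge3$, then $G=O(1)$ and $n\tau^{J+1}\to\infty$.

A successful candidate thus exists with probability tending to one, also under the original law. On $\mathcal G'$, it satisfies $|I(\mathbf m)-\widetilde I(\mathbf m)|\le C\tau\ell^2=o(n)$. By (10),
$$\mathbf p(\mathbf m,\theta)=\Phi(\mathbf m,\theta)+S(\mathbf m)-S(\mathbf a)+o(1).$$
Conditions 1–3 now imply (19), and Step 2 completes the proof. $\Box$

### Proof of Theorem 3

Part (b) needs an accurate competitor with few kinks. The error bound below is known, and its proof uses the interpolating-vector method of Ortelli and van de Geer (2021). We include the argument because it also controls the count.

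**Lemma 5.** *For $\lambda^\circ=8n^{3/2}\sqrt{\log n}$, with probability tending to one, $ne(\lambda^\circ)^2\le C\log^2n$ and $k(\lambda^\circ)\le\log^3n$.*

**Proof.** Put $\delta=\widehat\mu(\lambda^\circ)-\mu$. Let $\widehat\beta$ and $\beta$ be the second differences of the fit and of $\mu$. Let $\Pi$ remove the least squares line on each true segment. Write $z_m(t)=(t-m)_+$ and $d_m=\min_{1\le j\le J}|m-t_j|$.

Subtracting $(t-m)1\{t>t_j\}$ from $z_m$, for the nearest $t_j$, shows that $\|\Pi z_m\|\le d_m^{3/2}$. Outside an event of probability $O(n^{-7})$,
$$\|\varepsilon-\Pi\varepsilon\|\le C\sqrt{\log n},\qquad |\langle\varepsilon,\Pi z_m\rangle|\le4d_m^{3/2}\sqrt{\log n}\quad\text{for all }m.$$
Define
$$q_m=\sum_js_j\Big(1-\Big|\frac{m-t_j}{\eta n}\Big|^{3/2}\Big)_+^2,\qquad V=\lambda^\circ\sum_m(|\widehat\beta_m|-q_m\widehat\beta_m).$$
We have $1-|q_m|\ge(d_m/n)^{3/2}$ and $\Pi\delta=\sum_m\widehat\beta_m\Pi z_m$. Hence
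$$|\langle\varepsilon,\delta\rangle|\le C\sqrt{\log n}\,\|\delta\|+V/2.$$

The second differences of $q$ are $O(n^{-3/2}(1+d_m)^{-1/2})$, so their Euclidean norm is $O(n^{-3/2}\sqrt{\log n})$. Also, $q_{t_j}=s_j$, and $q$ vanishes near both ends. By (5) and summation by parts,
$$\langle\varepsilon,\delta\rangle-\|\delta\|^2\ge\lambda^\circ\sum_m(|\widehat\beta_m|-|\beta_m|)=V+\lambda^\circ\sum_mq_m(\widehat\beta_m-\beta_m)\ge V-C\|\delta\|\log n.$$
Thus $\|\delta\|^2+V/2\le C\|\delta\|\log n$. It follows that $\|\delta\|^2$, $V$ and $|\langle\varepsilon,\delta\rangle|$ are $O(\log^2n)$.

The bound $\|\delta\|\le\|\varepsilon\|+\|y\|$ always holds, so the exceptional event contributes $o(1)$ to $E\langle\varepsilon,\delta\rangle$. For fixed $\lambda$ and standard Gaussian noise, the degrees of freedom formula of Tibshirani and Taylor (2011) states that $E\langle\varepsilon,\widehat\mu(\lambda)\rangle=Ek(\lambda)+2$. Therefore $Ek(\lambda^\circ)=O(\log^2n)$, and Markov's inequality finishes the proof. $\Box$

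If a fit has $k$ kinks, its error lies in one of at most $n^k$ subspaces of dimension at most $k+J+2$. A chi-squared tail bound and a union bound give, with probability tending to one and simultaneously for all $\lambda$,
$$\big|\|y-\widehat\mu(\lambda)\|^2-\|\varepsilon\|^2-ne(\lambda)^2\big|\le\tfrac12ne(\lambda)^2+C(k(\lambda)+1)\log n.$$
Minimizing (12) is equivalent to minimizing
$$F(\lambda)=n\log\big(\|y-\widehat\mu(\lambda)\|^2/\|\varepsilon\|^2\big)+\pi_n(k(\lambda)).$$
Since $\|\varepsilon\|^2/n\to1$ in probability, we obtain, for $k=k(\lambda)\le\sqrt n$ and $e=e(\lambda)$,
$$cn\min(e^2,1)-C(k+1)\log n\le F(\lambda)-\pi_n(k)\le C\{ne^2+(k+1)\log n\}.\tag{23}$$

For (a), Theorem 2 supplies a $J$-kink fit with
$$F\le J\omega_n+O_P(n\bar\rho_n^2)=J\omega_n+o_P(\omega_n).$$
By (23), every fit with $k>J$ has $F\ge(J+1/2)\omega_n$. Every fit with $k<J$ has $e>\delta_0$ by Lemma 1, and hence $F\ge cn$. So $k(\widehat\lambda)=J$ with probability tending to one. Applying (23) again gives $e(\widehat\lambda)=O_P(\bar\rho_n)$. Lemma 1 gives the signs and locations.

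For (b), Lemma 5 gives
$$F(\lambda^\circ)\le\pi_n(\lceil\log^3n\rceil)+C\log^4n=o(n\rho_n^2)$$
with probability tending to one. By Theorem 1(a) and (23), all fits with $k\le J$ have a larger value of $F$, again with probability tending to one. $\Box$

### Proofs of Corollary 1 and Comment 2

For the corollary, choose $\tau\to0$ slowly enough that $\Pr(e(\widehat\lambda)<\tau)\to1$. Step 1 of the proof of Theorem 1 applies. Write $e=e(\widehat\lambda)$ and $\theta=\widehat\lambda/n$. Formulas (15) and (11), together with Lemma 1, give
$$\theta/n\le e+\zeta,\qquad e\le C(\theta/n+\zeta+e^2).$$
Theorem 1(a) implies $\zeta=o_P(e)$, so $e\asymp\theta/n$ with probability tending to one. By (10) and (16), $Q(\mathbf m,\theta)=O(n\zeta)=o_P(\theta)$. Applying (9) with base point $(\mathbf t,0)$ yields $\mathbf m-\mathbf t=\theta\mathbf v+o_P(\theta)$. $\Box$

For Comment 2, assume $\tau\ge\zeta$ and take a fit as in that same step. When $J=1$ and $t_1=\lfloor n/2\rfloor$, formula (6) gives
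$$D=6n^2\Big\{\frac1{m_1(m_1+1)}-\frac1{(n-m_1)(n-m_1-1)}\Big\}=O\Big(\frac{|m_1-t_1|+1}n\Big).$$
Equation (13) then implies $|m_1-t_1|\le Cn\zeta+C\tau|m_1-t_1|$. In the $J=1$ argument for Theorem 1(a), we may therefore take $u=Cn\zeta$. The requirement $u=o(\tau^{-2})$ is exactly $\tau=o(n^{-1/4}(\log n)^{-1/2})$. $\Box$
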